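# On the optimal semilocal cost of second-derivative-free methods under a Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constant factors, how many evaluations of $F$ and $F'$ a deterministic method needs in the worst case to reach the region of quadratic convergence for an equation $F(x)=0$ in real Hilbert spaces. We assume $\|F(x_0)\|\le\eta$, bounds $M$ and $N$ on $F''$ and $F'''$, a Lipschitz constant $L$ for $F'''$, and the Polyak–Łojasiewicz condition $\|F'(x)^*F(x)\|\ge\|F(x)\|$. After scaling, the last condition follows from a uniform bound on $F'(x)^{-1}$. For large $h=M\eta$, the optimal number is of order
$$\min\{h,\;h^{5/6}+\eta\sqrt{M\kappa}\},\qquad \kappa=\min\{N^{1/2},L^{1/3}\}.$$
For quadratic operators this is $h^{5/6}$, whereas the bound for damped Newton methods is $h$. The upper bound needs no monotonicity and no bound on $\|F'\|$. The lower bound uses underdetermined systems. We also show that, in a fixed finite dimension and under an affine invariant bound on $F'(x)^{-1}$, the Jarratt method has a semilocal convergence theorem in which $M$ does not appear.

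**MSC:** 65H10; 65J15; 65Y20; 49M15

**Keywords:** Jarratt method; semilocal convergence; Hilbert space; quadratic operator; acceleration; lower bounds

## 1 Introduction

This paper deals with the cost of computing a solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F$ is a three times continuously Fréchet-differentiable operator from an open convex subset $\mathcal D$ of a real Hilbert space $\mathcal X$ into a real Hilbert space $\mathcal Y$.

Multipoint methods obtain a high order from values of $F$ and $F'$ alone. A standard example is the inverse-free Jarratt method (JM) [1–3]:
$$\begin{aligned}
d_n&=-F'(x_n)^{-1}F(x_n),\\
\mathcal B_n&=F'(x_n)^{-1}\big(F'(x_n+\tfrac23d_n)-F'(x_n)\big),\\
x_{n+1}&=x_n+d_n-\tfrac34\mathcal B_n\big(I-\tfrac32\mathcal B_n\big)d_n .
\end{aligned}\tag{1.2}$$
Its semilocal analysis rests on the bounds
$$\|F(x_0)\|\le\eta,\quad \|F''(x)\|\le M,\quad \|F'''(x)\|\le N,\quad \|F'''(x)-F'''(y)\|\le L\|x-y\|,\tag{1.3}$$
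which Argyros, Cho and Khattri [1] impose on $F'(x_0)^{-1}F$. They start from the condition $K\eta\le0.46568$ of [2] and look for weaker ones. Here $K\ge M$, so the information on $F'''$ never compensates for a large $M$.

We ask how much this information can gain for a method that evaluates only $F$ and $F'$, especially when $h=M\eta$ is large. Some regularity is then needed for a solution to exist. We use the Polyak–Łojasiewicz condition [4] for $\|F\|^2$,
$$\|F'(x)^*F(x)\|\ge\|F(x)\|\quad\text{whenever }x\in\mathcal D,\ \|F(x)\|\le2\eta .\tag{1.4}$$
If every $F'(x)$ has an inverse, or only a right inverse, of norm at most $\beta$, then $\beta F$ satisfies (1.4).

For such regular operators, damped Newton and Gauss–Newton methods reach the region of quadratic convergence after $O(h)$ evaluations [5, 6]. Lower bounds within a class of Gauss–Newton methods are studied in [7], and acceleration under higher smoothness for monotone equations in [8]. Put
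$$\kappa=\min\{N^{1/2},L^{1/3}\},\qquad \mathcal N(t)=\min\{Mt,\;(Mt)^{5/6}+t\sqrt{M\kappa}\}.\tag{1.5}$$
Our main result has two parts.

- If (1.3) and (1.4) hold and $\mathcal D$ contains a ball about $x_0$ whose radius is a suitable absolute multiple of $\eta$, then $O(1+\mathcal N(\eta))$ evaluations suffice (Theorem 3.6).
- For large $h$, every deterministic method needs $\Omega(\mathcal N(\eta))$ evaluations on some operator of this class, even to reduce the residual to $\eta/2$ (Theorem 4.3).

The closest earlier work concerns gradient methods for nonconvex minimization. For a single equation, the term $\eta\sqrt{M\kappa}$ corresponds, up to a logarithm, to the rates of Carmon, Duchi, Hinder and Sidford [9]. Zhou [11], improving on [10], showed that these rates are optimal. Applied directly to $\|F\|^2$, such methods give bounds that grow with $\|F'\|$. What is new here is a bound for arbitrary systems that is independent of $\|F'\|$, together with the additional term $h^{5/6}$ and its optimality.

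Our method works in the Levenberg–Marquardt inner product. It uses Krylov steps with a curvature test, as in [12]. It also uses the control of a cubic term by even terms that underlies [9, 13, 14]. Our lower bound takes its quartic from [10], and from [11] the idea of separating nonlinear variables by linear blocks.

Section 2 treats (JM) itself in finite dimension. Sections 3 and 4 prove the main result. We write $\bar U(x,r)$ for a closed ball. The letters $c$ and $C$, without arguments, denote positive absolute constants that may change from line to line.

## 2 Semilocal convergence analysis of (JM) without a bound on the second derivative

In a fixed dimension, a bound on the inverse derivative and a bound on $F'''$ already control $F''$. The reason is the following rigidity property.

**Lemma 2.1** *Let $Q:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ be symmetric and bilinear. If $\beta\|v+Q(x,v)\|\ge\|v\|$ for some $\beta>0$ and all $x,v$, then $Q=0$.*

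*Proof* Write $Q_v=Q(v,\cdot)$, and take $v$ for which the rank of $Q_v$ is maximal. Such $v$ are dense.

If $p=Q_vu$ and $Q_vp=0$, then $(I+sQ_v)(u-sp)=u$. Hence $\|u-sp\|\le\beta\|u\|$ for every real $s$, and $p=0$. The kernel and range of $Q_v$ are therefore complementary. Write $v=p+r$ with $p\in\ker Q_v$ and $r\in\operatorname{ran}Q_v$.

We next use a classical rank argument (cf. [15]). For every $u$ and $s\ne0$, the range of $Q_{v+su}$ contains $Q_up$. If $Q_up\notin\operatorname{ran}Q_v$, then $Q_{v+su}$ has larger rank than $Q_v$ for small $s\neq0$, which is impossible. By symmetry, $\operatorname{ran}Q_p\subseteq\operatorname{ran}Q_v$.

It follows that $\operatorname{ran}Q_{r+sp}\subseteq\operatorname{ran}Q_v$ for all $s$. Equality holds at $s=1$, and hence for all but finitely many $s$. For these $s$ choose $x$ with $Q(x,r+sp)=-r$. The hypothesis gives $\beta\|sp\|\ge\|r+sp\|$, and letting $s\to0$ yields $r=0$. Thus $Q(v,v)=0$ on a dense set, so $Q=0$. $\square$

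**Theorem 2.2** *For every $m$ and $\beta$ there are positive constants $C(m,\beta)$ and $c(m,\beta)$ with the following property. Let $\mathcal X=\mathcal Y=\mathbb R^m$. Suppose that on $\bar U(x_0,R)\subseteq\mathcal D$ the derivative is invertible and*
$$\|F'(x)^{-1}F'(x_0)\|\le\beta,\qquad\|F'(x_0)^{-1}F'''(x)\|\le N.$$
*Put $\rho=\min\{R,N^{-1/2}\}$. Then*
$$\|F'(x_0)^{-1}F''(x)\|\le C(m,\beta)/\rho\quad\text{on }\bar U(x_0,\rho).\tag{2.1}$$
*If also $\|F'(x_0)^{-1}F(x_0)\|\le c(m,\beta)\rho$, then (JM) is well defined, stays in $\bar U(x_0,\rho)$ and converges to a solution of (1.1).*

*Proof* We may assume $x_0=0$ and $F'(0)=I$. Since $N\rho\le1/\rho$, it suffices to prove (2.1) at $x=0$.

If no such constant exists, there are operators $F_k$ satisfying the hypotheses with $\mu_k=\|F_k''(0)\|\ge k/\rho_k$. The operators $x\mapsto\mu_kF_k(x/\mu_k)$ are defined on $\bar U(0,k)$, and their third derivatives have norm at most $k^{-2}$ there. Their second derivatives at $0$ have norm one, so a subsequence converges to some $Q\ne0$. Along this subsequence the first derivatives at $x$ converge to $I+Q(x,\cdot)$. Thus $Q$ satisfies the hypothesis of Lemma 2.1, a contradiction.

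Now put $M=C(m,\beta)/\rho$. Choose $c(m,\beta)$ so that $6M\beta^2\|F(x_0)\|\le1$ and $4\beta\|F(x_0)\|\le\rho$. Inductively,
$$\|d_n\|\le\beta\|F(x_n)\|,\qquad \|\mathcal B_n\|\le\tfrac23\beta M\|d_n\|\le\tfrac19,\qquad \|x_{n+1}-x_n\|\le2\|d_n\|.$$
By (1.2), the linearization of $F$ at $x_n$ has norm at most $M\|d_n\|^2$ at $x_{n+1}$. The Taylor remainder is at most $2M\|d_n\|^2$. Hence
$$\|F(x_{n+1})\|\le3M\beta^2\|F(x_n)\|^2\le\tfrac12\|F(x_n)\|.\tag{2.2}$$
Since $\sum2\|d_n\|\le\rho$, all points used lie in $\bar U(x_0,\rho)$, and the iterates converge to a zero. $\square$

**Remark 2.3** The constant $L$ cannot take the place of $N$ in (2.1). For $F(x)=x+\lambda^2x^3$ and $x_0=1/\lambda>0$, we have $\beta=4$ and $L=0$ on the whole line, while $F'(x_0)^{-1}F''(x_0)=3\lambda/2$.

## 3 Semilocal convergence analysis of an accelerated method

We return to Hilbert spaces and allow $h$ to be arbitrarily large.

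**Definition 3.1** Let $\eta,M>0$ and $N,L\in[0,\infty]$ be given. The *(C) conditions* are (1.3), for all $x,y\in\mathcal D$, and (1.4). An infinite constant imposes no restriction. An *evaluation* is the computation of $F(x)$ and $F'(x)$ at one point. The constants are known to the method, and linear algebra is not counted.

**Lemma 3.2** *Assume (1.4). Let $0<\tau\le\|F(x)\|\le2\eta$ and $\bar U(x,2\tau)\subseteq\mathcal D$. Then some $x'\in\bar U(x,2\tau)$ satisfies $\|F(x')\|\le\|F(x)\|-\tau$.*

*Proof* By Ekeland's principle [16], there is a point $x'$ of the ball that satisfies $\|F(x')\|+\frac12\|x'-x\|\le\|F(x)\|$ and minimizes $\|F(\cdot)\|+\frac12\|\cdot-x'\|$ on the ball. If $\|F(x')\|>\|F(x)\|-\tau$, then $x'$ is an interior point and $F(x')\ne0$. The gradient of $\|F\|$ at $x'$ then has norm at most $\frac12$, contrary to (1.4). $\square$

**Lemma 3.3** *Let $A$ be self-adjoint with spectrum in $[a,\bar a]$, where $a>0$, and let $k\ge\sqrt{2\bar a/a}$ be an integer. For every $b$ there is an explicit $d\in\operatorname{span}\{b,Ab,\dots,A^{k-2}b\}$ with*
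$$\langle b,d\rangle\le-\langle Ad,d\rangle,\qquad\|b+Ad\|^2\le a\langle Ad,d\rangle .$$

*Proof* The formula $p(\bar a\sin^2\omega)=\big(\sin k\omega/(k\sin\omega)\big)^2$ defines a polynomial of degree $k-1$ with $p(0)=1$. On $[a,\bar a]$ we have $0\le p(t)\le a/(2t)\le\frac12$, and therefore
$$1-p(t)\ge(1-p(t))^2,\qquad p(t)^2\le a(1-p(t))^2/t .$$
Take $d=-A^{-1}(I-p(A))b$ and apply the spectral theorem. $\square$

The next proposition is the core of the method. The number of rounds is not fixed in advance, but every round is paid for by a decrease of the function. We identify $g'$ with the gradient and $g''$ with a self-adjoint operator.

**Proposition 3.4** *Let $g$ be a real $C^3$ function on a neighborhood of $\bar U(0,3)\subset\mathcal X$, with $g(0)=0$. Suppose that for $s,s'$ in this ball*
$$\|g'(s)\|\ge1,\qquad\|g''(s)\|\le\Lambda,\qquad\|g'''(s)-g'''(s')\|\le1 .\tag{3.1}$$
*Put $\theta=10^{-3}$ and $\gamma=\theta^2/4$. There is a procedure that works in rounds $j=0,1,\dots$, each using at most $C\sqrt{1+\Lambda}$ values of $g$ and $g'$. It stops in some round $j$ at a point $s\in\bar U(0,3)$ with $g(s)\le-\gamma(j+1)$.*

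*Proof* Put $T=g'''(0)$. For $s$ and $s+v$ in the ball, Taylor's formula gives
$$\begin{aligned}
\big|g(s+v)-g(s)-\langle g'(s),v\rangle-\tfrac12\langle g''(s)v,v\rangle-\tfrac16Tv^3\big|&\le\tfrac16\|v\|^3,\\
\big\|g'(s+v)-g'(s)-g''(s)v-\tfrac12Tv^2\big\|&\le\tfrac12\|v\|^2,\\
\|g''(s+v)-g''(s)-Tv\|&\le\|v\| .
\end{aligned}\tag{3.2}$$
In particular, $\|T\|\le2\Lambda+1$ and $\|g'''\|\le2\Lambda+2$. Let $k=\lceil\sqrt{2\Lambda+6}\,\rceil$.

*Step 1: replacing $g''$ by differences.* Let $\|s\|\le1$, and let at most $k+1$ orthonormal vectors $v_1,v_2,\dots$ be chosen one after another. For a small $t>0$, form $(g'(s+tv_i)-g'(s))/t$. For each $l<i$, replace its coordinate along $v_l$ by $\langle v_i,y_l\rangle$, and call the result $y_i$.

Let $\Pi$ be the orthogonal projection onto the span of the $v_i$. Define $E=E\Pi$ by $Ev_i=y_i-g''(s)v_i$. Then $\Pi E$ is self-adjoint and $\|E\|\le C(k,\Lambda)t$. So
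$$H=g''(s)+E+E^*(I-\Pi)$$
is self-adjoint and satisfies $Hv_i=y_i$. We thus obtain exact products with a self-adjoint operator that is as close to $g''(s)$ as we prescribe. Each product costs one value of $g'$.

*Step 2: the procedure.* Put
$$a_j=2^j,\quad\theta_j=4^{-j}\theta,\quad s_0=0,\quad b_0=g'(0),\quad d_{-1}=0 .$$
In round $j$, apply Step 1 at $s_j$, choosing the $v_i$ by successive orthogonalization. This gives an operator $H_j$ with $\|H_j-g''(s_j)\|\le\theta_j$ that is known on
$$V_j=\operatorname{span}\{b_j,H_jb_j,\dots,H_j^{k-1}b_j,d_{j-1}\}.$$

Case 1. If a unit vector $v\in V_j$ has $\langle H_jv,v\rangle<-a_j$, the trial points are $s_j\pm v$.

Case 2. Otherwise, $|v|_j^2=\langle H_jv,v\rangle+2a_j\|v\|^2$ defines a norm on $V_j$, and $|v|_j^2\ge a_j\|v\|^2$. Apply Lemma 3.3 to $b_j$ and the compression of $H_j+2a_jI$ to $V_j$, with $a=a_j$ and $\bar a=\Lambda+1+2a_j$. The resulting vector $d_j$ has $H_jd_j\in V_j$, so
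$$\langle b_j,d_j\rangle\le-|d_j|_j^2,\qquad\|b_j+H_jd_j\|\le3\sqrt{a_j}\,|d_j|_j .\tag{3.3}$$
Let $w=d_j/|d_j|_j$ and $u=d_{j-1}/|d_{j-1}|_j$, with the convention $0/0=0$. The trial points are
$$s_j\pm v,\qquad v\in\{\theta w,\ w,\ 2w,\ w+u,\ w-u\}.$$

In either case, stop at a trial point where $g\le-\gamma a_j$, if there is one. We shall see that this always happens in Case 1. If there is no such point, set
$$s_{j+1}=s_j+d_j,\qquad b_{j+1}=g'(s_{j+1})-g'(s_j)-H_jd_j .$$

*Step 3: the induction.* We claim that every round that does not stop satisfies
$$|d_j|_j\le\theta_j,\qquad|Td_j^3|\le15a_j\theta_j^3 .\tag{3.4}$$
Assume this for the rounds before $j$. Then $\|s_j\|\le2\theta$, so all trial points lie in $\bar U(0,3)$. By (3.3),
$$\|g'(s_j)-b_j\|=\Big\|\sum_{i<j}(b_i+H_id_i)\Big\|\le5\theta .\tag{3.5}$$
For $i<j$ we have $\langle b_i,d_i\rangle+\frac12\langle H_id_i,d_i\rangle\le0$. Hence (3.2), (3.4) and (3.5) give
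$$g(s_{i+1})-g(s_i)\le5\theta\theta_i+4a_i\theta_i^3\le6\theta\theta_i .$$
In particular, $g(s_j)\le\frac18$. Define the odd polynomial $\Omega(v)=\langle g'(s_j),v\rangle+\frac16Tv^3$. For $\|v\|\le2$,
$$g(s_j\pm v)\le\tfrac18\pm\Omega(v)+\tfrac12\langle H_jv,v\rangle+\tfrac\theta2\|v\|^2+\tfrac16\|v\|^3 .\tag{3.6}$$
In Case 1, one of the two signs gives a value at most $\frac18-\frac{a_j}2+\frac\theta2+\frac16\le-\frac{a_j}8$, and the procedure stops.

Suppose that Case 2 occurs and the round does not stop. Each trial vector has $\|v\|\le|v|_j\le2$, so (3.6) gives $|\Omega(v)|\le5a_j$. The identities
$$Tw^3=\Omega(2w)-2\Omega(w),\qquad T(u,u,w)=\Omega(w+u)+\Omega(w-u)-2\Omega(w)$$
then yield
$$|Tw^3|\le15a_j,\qquad|T(u,u,w)|\le20a_j .\tag{3.7}$$
It therefore remains to prove the first inequality in (3.4).

If $j=0$ and $|d_0|_0>\theta$, then (3.2), (3.3) and (3.7) give
$$g(\theta w)\le-\theta^2+\tfrac12\theta^2(1+\theta)+\tfrac83\theta^3\le-\gamma,$$
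so the round would have stopped.

If $j\ge1$, write $d=d_{j-1}$ and $\vartheta=\theta_{j-1}$. By (3.2) and (3.4),
$$|d|_j^2\le|d|_{j-1}^2+2a_{j-1}\|d\|^2+(15a_{j-1}+3)\vartheta^3\le4\vartheta^2,\qquad\big\|b_j-\tfrac12Td^2\big\|\le2\vartheta^2 .$$
Together with (3.3) and (3.7), this gives
$$|d_j|_j\le-\langle b_j,w\rangle\le42a_j\vartheta^2=672a_j\theta_j^2\le\theta_j .$$
This proves (3.4).

If the procedure never stopped, then $d_j\to0$ and $b_j\to0$. By (3.5), we would have $\|g'(s_j)\|<1$ for large $j$, contrary to (3.1). Since $a_j\ge j+1$, the proposition follows. $\square$

**Proposition 3.5** *Assume the (C) conditions and put $C_0=60/\gamma$. Let $0<\sigma=\|F(x)\|\le\eta$ and $\bar U(x,2\sigma)\subseteq\mathcal D$. One can compute a point $x_+$, with residual $\sigma_+=\|F(x_+)\|<\sigma$, such that*
$$\|x_+-x\|\le C_0(\sigma-\sigma_+).\tag{3.8}$$
*If $M\sigma>\frac18$, this takes at most $C\mathcal N(\sigma)(\sigma-\sigma_+)/\sigma$ evaluations. If $M\sigma\le\frac18$, it takes one evaluation and $\sigma_+\le4M\sigma^2$.*

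*Proof* Put $\mu=M\sigma$ and $\ell=\mu^{2/3}+\kappa\sigma$. By (1.5),
$$\min\{\mu,\sqrt{\mu\ell}\}\le\mathcal N(\sigma).\tag{3.9}$$

Case 1: $\ell\ge\mu$. This includes $\mu\le\frac18$. Let $\tau=\min\{\sigma,1/(8M)\}$. Let $s$ minimize $\|F(x)+F'(x)s\|$ over $\|s\|\le2\tau$, and put $x_+=x+s$. The linearization error on this ball is at most $2M\tau^2$. Comparison with the point of Lemma 3.2 gives
$$\sigma_+\le\sigma-\tau+4M\tau^2\le\sigma-\tau/2 .$$
This proves (3.8) and the assertion for $\mu\le\frac18$. If $\mu>\frac18$, then $1\le16\mu(\sigma-\sigma_+)/\sigma$, and (3.9) gives the required count.

Case 2: $\ell<\mu$. Then $\mu>1$. Let $\tilde F(s)=F(x+\sigma s)/\sigma$. This operator satisfies (1.3) and (1.4) with the constants $1,\mu,N\sigma^2,L\sigma^3$. Put
$$J=F'(x),\quad P=(\mu I+J^*J)^{-1/2},\quad G(\xi)=\tilde F(P\xi),\quad\varphi=\tfrac12\|G\|^2 .$$
Since $\|P\|\le\mu^{-1/2}$ and $\|JP\|\le1$, the operator $G$ is defined on $\bar U(0,1)$, with
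$$\|G(0)\|=1,\quad\|G'(0)\|\le1,\quad\|G''\|\le1,\quad\|G'''\|\le N'=N\sigma^2\mu^{-3/2}.$$
Also, $G'''$ has the Lipschitz constant $L'=L\sigma^3\mu^{-2}$. On $\bar U(0,\frac14)$ we obtain
$$\tfrac12\le\|G\|\le2,\qquad\|G'\|\le2,\qquad\|\varphi''\|\le6,\qquad\|G'''\|\le\nu=\min\{N',4+L'/4\}.$$
The last bound comes from expanding $G''(\xi+v/2)$ for unit vectors $v$.

We first bound $\varphi'$ from below. Let $\|\xi\|\le\frac14$, and put $y=G(\xi)$, $J_1=\tilde F'(P\xi)$ and $\tau=1/(4\mu)$. Lemma 3.2, applied to $\tilde F$ at $P\xi$, gives a vector $s$ with
$$\|s\|\le2\tau,\qquad\|y+J_1s\|\le\|y\|-\tau+2\mu\tau^2=\|y\|-\tau/2 .$$
Squaring yields $-2\langle y,J_1s\rangle\ge\alpha$, where $\alpha=\tau/4+\|J_1s\|^2$. Since $\|J-J_1\|\le\sqrt\mu/4$,
$$\|P^{-1}s\|^2=\mu\|s\|^2+\|Js\|^2\le\tfrac98\tau+2\|J_1s\|^2\le\tfrac92\alpha .$$
As $\langle\varphi'(\xi),P^{-1}s\rangle=\langle y,J_1s\rangle$, we conclude that
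$$\|\varphi'(\xi)\|\ge\frac{\sqrt\alpha}5\ge\varepsilon:=\frac1{20\sqrt\mu}.\tag{3.10}$$

Next, $\varphi'''$ is the sum of $\langle G,G'''\rangle$ and three terms of the form $\langle G',G''\rangle$. Let $\rho\le\frac14$ and $e=\min\{N',L'\rho\}$. Then $\rho\nu\le4\rho+e/4$. Two values of $\varphi'''$ on $\bar U(0,\rho)$ therefore differ in norm by at most
$$4\rho\nu+4e+3(2\rho+4\rho\nu)\le70\rho+8e .\tag{3.11}$$

Now set
$$r=\frac{\sqrt\mu}{20\ell}\le\frac1{20},\qquad g(s)=\frac{\varphi(rs)-\varphi(0)}{\varepsilon r}.$$
By (3.11) with $\rho=3r$, two values of $g'''$ on $\bar U(0,3)$ differ by at most
$$\frac{210\mu^2}{400\ell^3}+8\min\Big\{\frac{N\sigma^2}{20\ell^2},\frac{3L\sigma^3}{400\ell^3}\Big\}\le0.525+0.4<1 .$$
With (3.10), this proves (3.1) for $\Lambda=6r/\varepsilon=6\mu/\ell$. One evaluation of $F$ and $F'$ gives one value of $g$ and $g'$.

Let Proposition 3.4 stop in round $j$ at $s$, and put $x_+=x+\sigma rPs$. Then $\varphi$ has decreased from $\frac12$ by at least $\gamma(j+1)\varepsilon r$, so
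$$\frac{\sigma-\sigma_+}{\sigma}\ge\frac{\gamma(j+1)}{400\ell},\qquad\|x_+-x\|\le\frac{3\sigma}{20\ell}.$$
This gives (3.8). The number of evaluations is at most
$$C(j+1)\sqrt{\mu/\ell}\le C\sqrt{\mu\ell}\,(\sigma-\sigma_+)/\sigma,$$
and (3.9) finishes the proof. $\square$

**Theorem 3.6** *Assume the (C) conditions and $\bar U(x_0,C_0\eta)\subseteq\mathcal D$. Let $x_{n+1}=(x_n)_+$, stopping if a zero is found. The iterates are well defined and converge to a solution $x^*\in\bar U(x_0,C_0\eta)$ of (1.1), and*
$$\|x_n-x^*\|\le C_0\|F(x_n)\| .$$
*After at most $1+C\mathcal N(\eta)$ evaluations, the method reaches an iterate $x_n$ with $M\|F(x_n)\|\le\frac18$. From then on each step takes one evaluation, and*
$$4M\|F(x_{n+i})\|\le2^{-2^i},\qquad i\ge0 .$$

*Proof* Write $\sigma_n=\|F(x_n)\|$. By induction, (3.8) gives $\|x_n-x_0\|\le C_0(\eta-\sigma_n)$. Hence $\bar U(x_n,2\sigma_n)\subseteq\mathcal D$, and Proposition 3.5 applies at every step.

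The function $\mathcal N(t)/t$ is non-increasing, and $\mathcal N(t)\le(t/\eta)^{5/6}\mathcal N(\eta)$ for $t\le\eta$. The steps with $M\sigma_n>\frac18$ therefore cost at most
$$C\sum_n\int_{\sigma_{n+1}}^{\sigma_n}\frac{\mathcal N(t)}t\,dt\le\frac65C\,\mathcal N(\eta)$$
evaluations in total. In particular, there are finitely many of them. Afterwards $4M\sigma_{n+1}\le(4M\sigma_n)^2$, so $\sigma_n\to0$ at the stated rate. Summing (3.8) gives convergence and the error bound. $\square$

**Remarks 3.7** (1) The square root in $P$ can be avoided by running Proposition 3.4 in the inner product $\langle(\mu I+J^*J)u,v\rangle$. As in (JM), one operator on $\mathcal X$ is then inverted in an accelerated step, and $F''$ is replaced by differences.

(2) If $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1$ on $\mathcal D$, then (2.2) shows that (JM) may take over as soon as $M\|F(x_n)\|\le\frac18$.

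## 4 Optimality of the number of evaluations

A *deterministic method* chooses each point as an arbitrary function of the given constants and of the values of $F$ and $F'$ at its earlier points. Its output counts as one of its points.

**Example 4.1** Let $p\ge m\ge1$ be integers, let $q=100p$, and let $K>0$. Let $u_1,\dots,u_{mq}$ and $w_1,\dots,w_q$ be two orthonormal systems in $\mathbb R^{2mq}$. For $\xi,z\in\mathbb R^{2mq}$ put
$$\xi_l=\langle u_l,\xi\rangle,\qquad t_0=1,\qquad t_i=\xi_{im},\qquad z_i=\langle w_i,z\rangle\qquad(1\le i\le q).$$
Let $\zeta_{im}=t_i/\sqrt m$ for $0\le i\le q$, and $\zeta_l=\xi_l$ when $m$ does not divide $l$. Define
$$S(\xi)=\frac{m^2}{16}\sum_{l=1}^{mq}(\zeta_l-\zeta_{l-1})^2 .$$
Fix a smooth function $\psi$ that equals $t^4/4-t^3/3$ on $[-2,2]$, satisfies $\psi'(t)\operatorname{sign}t\ge1$ for $|t|\ge2$, and has bounded derivatives of orders two to four. Note that $\psi\ge-\frac1{12}$. Consider the scalar function
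$$F_1(\xi)=p+S(\xi)+\sum_{i=1}^q\psi(t_i)$$
and the quadratic operator
$$F_2(\xi,z)=\Big(p+S(\xi)+\sum_{i=1}^q\Big(\frac{z_i^2}4-\frac{t_iz_i}3\Big),\ \ K\Big(z-\sum_{i=1}^qt_i^2w_i\Big)\Big).$$
Both have norm $p+m/16$ at the origin. Moreover,
$$\|F_1''\|\le Cm^2,\quad\|F_1'''\|\le C,\quad\|F_1''''\|\le C,\quad\|F_2''\|\le C(m^2+K).\tag{4.1}$$

**Lemma 4.2** *There are absolute constants $c_0>0$ and $C_1\ge1$ such that the following hold at every point where the operator concerned has norm at most $3p$:*

(a) $\|F_1'\|\ge c_0$;

(b) $\|(F_2')^*F_2\|\ge c_0\|F_2\|$, *provided $K\ge C_1\sqrt p$;*

(c) $\|(F_2')^*y\|\ge c_0\|y\|$ *for all $y$, provided $K\ge C_1p$.*

*Proof* We choose $c_0$ small and then $C_1$ large. The constants $C$ below depend on neither. Put $t_{q+1}=t_q$ and $\Delta_i=t_{i-1}-2t_i+t_{i+1}$.

*Step 1: two test directions.* Let $e_i$ be the vector in the span of the $u_l$ that changes $\zeta_l$ by $\max\{0,1-|l-im|/m\}/\sqrt m$. It increases $t_i$ by one and leaves the other $t$'s fixed. Summing over the adjacent blocks gives
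$$\|e_i\|^2\le3,\qquad S'(\xi)e_i=-\Delta_i/8 .\tag{4.2}$$

Subtract from the sequence $(\zeta_l)$ its piecewise linear interpolant at the multiples of $m$. Call the remainder $(\zeta_l^\circ)$, and put
$$\xi^\circ=\sum_l\zeta^\circ_lu_l,\qquad S^\circ=\frac{m^2}{16}\sum_l(\zeta_l^\circ-\zeta_{l-1}^\circ)^2 .$$
The remainder vanishes at both ends of every block. This fact and the Cauchy–Schwarz inequality give
$$S=\frac1{16}\sum_{i=1}^q(t_i-t_{i-1})^2+S^\circ,\qquad S'(\xi)\xi^\circ=2S^\circ,\qquad\|\xi^\circ\|^2\le16S^\circ .\tag{4.3}$$

*Step 2: consequences of a failure.* We show that the failure of (a), (b) or (c) implies
$$\big|\tfrac18\Delta_i+t_i^2(1-t_i)\big|\le Cc_0(1+|t_i|^3)\quad(1\le i\le q),\qquad S^\circ\le16c_0^2 .\tag{4.4}$$

If (a) fails, then $|\Delta_i/8-\psi'(t_i)|\le\sqrt3c_0$ by (4.2). Considering the largest and the smallest $t_i$ shows that all $|t_i|\le2$. This gives the first part of (4.4). The second follows from (4.3).

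If (b) or (c) fails, there is a unit vector $y=(y_0,\bar y)$ with $\|(F_2')^*y\|<c_0$. In case (b), it is $y=F_2/\|F_2\|$. The $z$-component gives
$$\Big\|K\bar y+y_0\sum_i\Big(\frac{z_i}2-\frac{t_i}3\Big)w_i\Big\|<c_0 .\tag{4.5}$$
In case (b) we have $K(z_i-t_i^2)=\|F_2\|\langle\bar y,w_i\rangle$, so (4.5) yields
$$|z_i-t_i^2|\le3pK^{-2}(1+|z_i|+|t_i|).$$
In case (c) we have directly $|z_i-t_i^2|\le3p/K$. For large $C_1$, both cases give
$$|z_i-t_i^2|\le c_0(1+t_i^2).\tag{4.6}$$
Consequently $t_i^2\le2|z_i|+1$, and
$$z_i^2/4-t_iz_i/3\ge(z_i^2+t_i^2)/8-C .$$
The first component of $F_2$ is at most $3p$, so $\sum(z_i^2+t_i^2)\le Cp$. For large $C_1$, (4.5) now gives $\|\bar y\|\le\frac12$, and hence $|y_0|\ge\frac12$.

Thus, in any direction $v$ along which the second component of $F_2$ has derivative zero, the first has derivative at most $2c_0\|v\|$ in absolute value. The direction $(\xi^\circ,0)$ gives $S^\circ\le16c_0^2$ by (4.3). The direction $(e_i,2t_iw_i)$ gives
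$$\big|-\tfrac18\Delta_i+t_iz_i-\tfrac13z_i-\tfrac23t_i^2\big|\le2c_0(\sqrt3+2|t_i|).$$
Together with (4.6), this proves (4.4).

*Step 3: the contradiction.* If the largest $t_i$ exceeds one, then $\Delta_i\le0$ there, and (4.4) gives $t_i\le1+Cc_0$. If the smallest $t_i$ is less than one, then $\Delta_i\ge0$ there, so
$$t_i^2(1-t_i)\le Cc_0(1+|t_i|^3).\tag{4.7}$$
For small $c_0$, all $t_i$ therefore lie in $[-\frac18,2]$.

If $i$ were the first index with $t_i<\frac12$, we would have
$$\tfrac18\Delta_i+t_i^2(1-t_i)\ge\tfrac3{64}-\tfrac14t_i+\tfrac12t_i^2\ge\tfrac1{64},$$
contrary to (4.4). So all $t_i\ge\frac12$, and (4.7) gives $|t_i-1|\le Cc_0$ for every $i$.

By (4.3), (4.4) and (4.6), the value of $F_1$, or of the first component of $F_2$, is now at most $p-q/12+Cc_0q$. For small $c_0$ this is less than $-3p$, a contradiction. $\square$

**Theorem 4.3** *There are absolute constants $c,h_0>0$ with the following property. Let $\eta,M>0$ and $N,L\in[0,\infty]$, with $h=M\eta\ge h_0$. There are Euclidean spaces $\mathcal X,\mathcal Y$ such that, for every deterministic method, some $F:\mathcal X\to\mathcal Y$ satisfies the (C) conditions with $x_0=0$ and has $\|F\|>\eta/2$ at the first $\lfloor c\mathcal N(\eta)\rfloor$ points of the method. Moreover:*

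(1) *If $\kappa\eta<h^{2/3}$, then $F$ can be taken quadratic.*

(2) *If $\kappa\eta\ge h^{2/3}$, then $F$ can be taken to satisfy the stronger condition*
$$\|F'(x)^*y\|\ge\|y\|\quad\text{for all }y\in\mathcal Y\text{ whenever }\|F(x)\|\le2\eta .\tag{4.8}$$

(3) *With $h^{3/4}$ in place of $\mathcal N(\eta)$, one can always take $F$ quadratic and satisfying (4.8).*

*Proof* First let the method act on $F_1$, or on $F_2$ with $K\ge C_1\sqrt p$. We choose the orthonormal systems while it runs.

When the method presents its $n$th point, with $n\le mp$, choose $u_n$ orthogonal to the earlier $u_l$ and to the $\xi$-parts of the first $n$ points. If $n=im$, also choose $w_i$ orthogonal to the earlier $w$'s and to the $z$-parts of these points. At the end, complete both systems by vectors orthogonal to the corresponding parts of all $mp$ points. The dimension $2mq$ allows these choices.

At the $n$th point, $\xi_l=0$ for $l\ge n$ and $z_i=0$ for $im\ge n$. Every term that involves a vector not yet chosen therefore vanishes there together with its first derivative. The answer to the $n$th evaluation depends only on the vectors already chosen, so the construction is consistent.

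At all $mp$ points we have $t_i=z_i=0$ for $i\ge p$. Hence $F_1\ge11p/12$ there. If $\|F_2\|\le p$ at such a point, then $\sum_{i<p}|z_i-t_i^2|\le p^{3/2}/K\le p$. Since
$$\frac{z^2}4-\frac{tz}3\ge\frac{z^2}8-\frac29t^2\ge-\frac8{81}-\frac29|z-t^2|,$$
the first component of $F_2$ is then at least $55p/81$. In both cases the residual exceeds $2p/3$ at all $mp$ points.

Now put $a=3\eta/(4p)$ and $F(x)=aF_i(x/(c_0a))$, for $i=1$ or $2$. A method for $F$ is a method for $F_i$ after this known change of scale. We obtain $\|F(0)\|\le\eta$, and $\|F\|>\eta/2$ at the first $mp$ points. Lemma 4.2 gives (1.4), and in its cases (a) and (c) it gives (4.8). By (4.1), the derivative bounds in (1.3) hold provided
$$Cpm^2\le h\ \text{ and }\ Cp\le\kappa\eta\quad\text{for }F_1,\qquad\quad Cp(m^2+K)\le h\quad\text{for }F_2 .$$
The following choices meet these conditions when $c$ is small and $h_0$ is large.

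Case 1. If $\kappa\eta<h^{2/3}$, use $F_2$ with $p=\lfloor ch^{2/3}\rfloor$, $m=\lfloor p^{1/4}\rfloor$ and $K=C_1\sqrt p$. Then $mp$ is of order $h^{5/6}$, and $\mathcal N(\eta)\le2h^{5/6}$.

Case 2. If $\kappa\eta\ge h^{2/3}$, put $k=\min\{h,\kappa\eta\}$. Use $F_1$ with $p=\lfloor ck\rfloor$ and $m=\lfloor\sqrt{h/k}\rfloor$. Then $1\le m\le h^{1/6}\le p$, and $mp$ is of order $\sqrt{hk}\ge\mathcal N(\eta)/2$.

Case 3. For assertion (3), use $F_2$ with $p=\lfloor c\sqrt h\rfloor$, $m=\lfloor\sqrt p\rfloor$ and $K=C_1p$. Then $mp$ is of order $h^{3/4}$. $\square$

**Remarks 4.4** (1) Fix $M,N,L>0$ and let $\eta\to\infty$. Under either (1.4) or (4.8), the optimal number of evaluations is of order $K_*\eta$, where
$$K_*=\big(M\min\{M,N^{1/2},L^{1/3}\}\big)^{1/2}.$$
The constant $K$ of [1, 2] is at least $M$. In contrast, $K_*$ is at most $M$ and can be arbitrarily smaller.

(2) Avoiding $F''$ has a price far from the solution. If $F''$ is available, one can minimize the norm of the quadratic Taylor model, to within $\tau/4$, over $\|s\|\le2\tau$. With $\tau=\min\{\|F(x)\|,1/(4\sqrt N)\}$, Lemma 3.2 shows that the residual falls by at least $\tau-\frac83N\tau^3-\frac\tau4\ge\frac\tau2$. So $O(1+\eta\sqrt N)$ such steps reduce it to $\eta/2$. For quadratic operators this number is bounded, while order $h^{5/6}$ evaluations of $F$ and $F'$ can be necessary.

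## 5 Conclusions

In Hilbert spaces, under the derivative bounds used for the Jarratt method and the condition (1.4), the optimal deterministic cost of reaching the region of quadratic convergence from values of $F$ and $F'$ is of order $\mathcal N(\eta)$ for large $M\eta$. The constants were not optimized, and we make no claim about practical efficiency.

The upper bound applies to operators with a uniformly invertible derivative, but we have not shown that it is optimal for that smaller class. Theorem 2.2 shows that invertibility imposes further restrictions in a fixed dimension, and we do not know whether its constants can be made independent of the dimension. For quadratic operators satisfying (4.8), our results place the optimal exponent of $h$ between $3/4$ and $5/6$.

## References

1. Argyros, IK, Cho, YJ, Khattri, SK: On a new semilocal convergence analysis for the Jarratt method. J. Inequal. Appl. **2013**, 194 (2013)
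2. Argyros, IK, Chen, D, Qian, Q: An inverse-free Jarratt type approximation in a Banach space. Approx. Theory Appl. **12**, 19-30 (1996)
3. Jarratt, P: Some efficient fourth order multipoint methods for solving equations. BIT **9**, 119-124 (1969)
4. Polyak, BT: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864-878 (1963)
5. Nesterov, Y: Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**, 469-483 (2007)
6. Polyak, B, Tremba, A: New versions of Newton method: step-size choice, convergence domain and under-determined equations. Optim. Methods Softw. **35**, 1272-1303 (2020)
7. Yudin, N, Gasnikov, A: Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
8. Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213 (2026)
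9. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. Proc. Mach. Learn. Res. **70**, 654-663 (2017)
10. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points II: first-order methods. Math. Program. **185**, 315-355 (2021)
11. Zhou, D: Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438 (2026)
12. Royer, CW, O'Neill, M, Wright, SJ: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. **180**, 451-488 (2020)
13. Nesterov, Y: Superfast second-order methods for unconstrained convex optimization. J. Optim. Theory Appl. **191**, 1-30 (2021)
14. He, C, Zhang, S: Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256 (2026)
15. Flanders, H: On spaces of linear transformations with bounded rank. J. Lond. Math. Soc. **37**, 10-16 (1962)
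16. Ekeland, I: On the variational principle. J. Math. Anal. Appl. **47**, 324-353 (1974)
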